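# Undecidability of Lipschitzian Stability for Monotone Variational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks whether Lipschitzian stability of a variational system can be recognized from its initial data. We consider monotone linear complementarity problems in $L^2$ of the unit square whose operators are built from four rational matrices and the two coordinate averages. We prove that a subset of $[0,1]$ is the set of parameters at which the solution map of an affine family of such problems fails to be Lipschitz-like around the origin if and only if it is effectively closed. Hence the Lipschitz-like property and metric regularity are undecidable, even within one fixed family with a rational parameter. Each half of the coderivative criterion is undecidable by itself. The coderivative condition is undecidable in that family, where partial sequential normal compactness always holds. The compactness condition is undecidable for a class of translation-invariant monotone problems on $\mathbb Z^2$, where the coderivative condition always holds. In finite dimensions, without monotonicity or a surjective parameterization, recognizing the Lipschitz-like property of linear complementarity systems is $\Pi_2^p$-complete.

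**Key words:** Coderivatives, Complementarity problems, Lipschitzian stability and metric regularity, Sequential normal compactness, Undecidability

## 1. Introduction

A central aim of variational analysis is to replace the definition of a stability property, which involves all nearby perturbations, by a test on the data at one point. For the Lipschitz-like (Aubin) property in Asplund spaces, the test is the coderivative criterion. It combines a condition on the mixed coderivative with partial sequential normal compactness (PSNC).

Mordukhovich [20] translated this criterion into conditions on the base $f$ and the field $Q$ of the generalized equation

$$0\in f(x,y)+Q(x,y). \tag{1.1}$$

The necessary and sufficient conditions in [20, Theorem 4.2] rest on two hypotheses. The field must be sequentially normally compact (SNC). In addition, either $\nabla_x f$ must be surjective with $Q$ independent of $x$, or $Q$ must be graphically regular.

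In infinite dimensions the first hypothesis already excludes the linear complementarity problem. Let $Y=L^2(\Omega;\mathbb R^m)$, let $Y_+$ be its nonnegative cone, and let $M$ be a bounded linear operator on $Y$. For $f(x,y)=x+My$ and $Q(y)=N(y;Y_+)$, the solution map to (1.1) is

$$S(x)=\{y\in Y\mid y\ge0,\ \ x+My\ge0,\ \ \langle y,x+My\rangle=0\}. \tag{1.2}$$

If $\dim Y<\infty$, then $S$ is Lipschitz-like around $(0,0)$ exactly when $M$ is a P-matrix [8, 4]. This condition is decidable and coNP-complete [5], and along an affine family it holds on a finite union of intervals. Later work has treated nonpolyhedral constraints in finite dimensions [18], nonsurjective parameterizations [10], point-based conditions for special classes of variational inequalities in Hilbert spaces [21], and the radius of metric regularity in Asplund spaces [9].

One might hope that a better compactness condition would give a complete test for (1.2) in infinite dimensions, at least for monotone operators of a simple form. We prove that no such test can be carried out by an algorithm.

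Let $\Omega=[0,1]^2$ and

$$(P_1w)(s,t)=\int_0^1w(s,t')\,dt',\qquad (P_2w)(s,t)=\int_0^1w(s',t)\,ds'.$$

An *averaging operator* has the form

$$M=A_0+A_1P_1+A_2P_2+A_3P_1P_2 \tag{1.3}$$

with constant matrices $A_j$. It is *rational* if these matrices are. Such an operator is an orthogonal sum of copies of the four matrices

$$A_0,\qquad A_0+A_1,\qquad A_0+A_2,\qquad A_0+A_1+A_2+A_3, \tag{1.4}$$

so its invertibility, monotonicity and coercivity are questions of finite linear algebra. In particular, no computation can be hidden in an infinite list of coefficients.

Our results are the following.

- **Theorem 4.1** determines all instability sets of monotone rational averaging families $M_0+\theta M_1$, $\theta\in[0,1]$. They are exactly the effectively closed sets, that is, the complements of unions of algorithmically listed open intervals. Thus stability is undecidable within one fixed family. The families we construct are always PSNC, so the undecidable part is the coderivative condition.
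- **Theorem 4.3** gives monotone nearest-neighbor systems on $\mathbb Z^2$ for which the coderivative condition always holds and PSNC is undecidable.
- **Theorem 5.1** concerns the second hypothesis of [20]. In finite dimensions, dropping surjectivity raises the complexity of the problem, for general matrices, from coNP-complete to $\Pi_2^p$-complete.

The number $m$ of components in Theorem 4.1 depends on the prescribed set and is not optimized. The skew part of $M$ is essential (Remark 4.4). We make no claim about elliptic variational inequalities.

We know of no earlier undecidability result for the Lipschitz-like property of such finitely specified systems. The closest results concern stability of saturated dynamical systems [2], the spectral gap [6], and inequalities between graph densities [11]. Several ideas are borrowed. Simulation of machines by piecewise affine maps is classical [15]. Forcing a dyadic partition by finitely many density constraints, and approximating by sampling, come from the theory of graph limits [3, 17]. Characterizing a class of invariants by a computability condition follows the pattern of [12].

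Section 2 contains preliminaries. Section 3 reduces stability of monotone systems to a single inequality and shows how to encode linear equations and disjunctions in a monotone operator. Section 4 proves the infinite-dimensional results, and Section 5 the finite-dimensional one.

Throughout, $(\Omega,\mu_\Omega)$ is a $\sigma$-finite measure space and Hilbert spaces are identified with their duals. For elements of $L^2$, inequalities, products, absolute values, minima $\wedge$, and positive and negative parts are taken pointwise and componentwise. An operator $M$ is *monotone* if $\langle Mw,w\rangle\ge0$ for all $w$.

## 2. Basic Definitions and Preliminaries

Let $S\colon X\rightrightarrows Y$ be a closed-graph mapping between Hilbert spaces with $0\in S(0)$. It is *Lipschitz-like* around $(0,0)$ with modulus $\ell$ if there are neighborhoods $U$ and $V$ of the origins such that

$$S(x)\cap V\subset S(x')+\ell\|x-x'\|\mathbb B_Y\quad\text{for all }x,x'\in U.$$

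The infimum of the moduli is $\operatorname{lip}S(0,0)$. If the graph is a cone, as in (1.2), scaling allows us to take $U=X$ and $V=Y$.

For (1.2), the Lipschitz-like property is equivalent to metric regularity of $M+N(\cdot;Y_+)$ around $(0,0)$. By [7], it is also equivalent to positivity of the radius of metric regularity of that mapping.

We write $x^*\in\widehat D^*S(x,y)(y^*)$ if $(x^*,-y^*)$ is a Fréchet normal to $\operatorname{gph}S$ at $(x,y)$. Consider sequences

$$(x_n,y_n)\to(0,0),\qquad x_n^*\in\widehat D^*S(x_n,y_n)(y_n^*). \tag{2.1}$$

The *normal coderivative* $D_N^*S(0,0)(y^*)$ consists of the weak limits of $x_n^*$ along sequences (2.1) with $y_n^*\rightharpoonup y^*$. The *mixed coderivative* $D_M^*S(0,0)(y^*)$ is the subset obtained by requiring $y_n^*\to y^*$ in norm. The mapping $S$ is *PSNC* at $(0,0)$ if, along (2.1), the conditions $x_n^*\rightharpoonup0$ and $\|y_n^*\|\to0$ imply $\|x_n^*\|\to0$.

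**THEOREM 2.1** ([20, Theorem 3.3]). *The mapping $S$ is Lipschitz-like around $(0,0)$ if and only if it is PSNC at $(0,0)$ and $D_M^*S(0,0)(0)=\{0\}$.*

The SNC property of $Q$ requires weakly null sequences of Fréchet normals to its graph, taken at points tending to the reference point, to be norm null. It fails for $Q=N(\cdot;Y_+)$ at $(0,0)$ when $\dim Y=\infty$. Indeed, $(-h_n,0)$ is a Fréchet normal at the origin for any orthonormal sequence $h_n\ge0$.

A set $Z\subset[0,1]$ is *effectively closed* if some algorithm lists open intervals with rational endpoints whose union meets $[0,1]$ exactly in $[0,1]\setminus Z$. The next lemma is a version of the standard piecewise affine simulation of machines.

**LEMMA 2.2.** *Let $Z\subset[0,1]$ be effectively closed. There are an integer $q\geq 2$, a rational vector $\bar c\in[0,1]^{q-1}$, and a nonempty finite union $R\subset[0,1]^q\times[0,1]^q$ of polytopes with rational vertices having the following properties. Write $c_0(\theta)=(\theta,\bar c)$, and let $\rho(c)$ be the last coordinate of $c$.*

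(i) *$\rho(c_0(\theta))=1/2$, and $\rho(c')=\rho(c)/2$ whenever $(c,c')\in R$.*

(ii) *A number $\theta\in[0,1]$ belongs to $Z$ if and only if there is an infinite sequence $c_0=c_0(\theta),c_1,\dots$ with $(c_k,c_{k+1})\in R$ for all $k$.*

*Proof.* Consider an algorithm that alternately reads a binary digit of $\theta$ and performs a step of the listing of intervals. It halts when the closed dyadic interval determined by the digits read lies in a listed interval. If $\theta\notin Z$, it halts on every binary expansion of $\theta$. If $\theta\in Z$, it halts on none.

By [19], the algorithm can be implemented by a counter machine with lines $1,\dots,L$ and counters $n_1,\dots,n_r$. The machine starts at line 1 with zero counters. Its instructions increment a counter, test a counter for zero and otherwise decrement it, read a digit and branch, or halt.

Encode a configuration at line $l$ by

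$$c=(\phi,\ l/L,\ 2^{-n_1},\dots,2^{-n_r},\ \rho),$$

where $\phi\in[0,1]$ is the value of the unread digits and initially $\rho=1/2$. Each branch of a nonhalting instruction is a rational affine map on a closed box, on which the line coordinate is fixed:

- An increment halves a counter coordinate.
- The zero branch of a test requires that coordinate to equal 1. The other branch requires it to be at most $1/2$ and doubles it.
- Reading a digit $d\in\{0,1\}$ requires $d/2\le\phi\le(d+1)/2$ and replaces $\phi$ by $2\phi-d$.

Every branch also updates the line and halves $\rho$. Let $R$ be the union of the graphs of these maps. The infinite sequences in (ii) then correspond to the nonhalting runs on binary expansions of $\theta$. □

## 3. Characterizations of Lipschitzian Stability for Monotone Systems

In this section $S$ is the map (1.2). Put

$$\delta_M(w)=\big\|\,|w|\wedge|Mw|\,\big\|,\qquad \gamma(M)=\inf_{\|w\|=1}\delta_M(w).$$

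**LEMMA 3.1.** *Let $M$ be monotone.*

(i) *If $w(Mw+r)\le0$, then $\delta_M(w)\le\sqrt{\|r\|\|w\|}+\|r\|$.*

(ii) *If $y\in S(x)$ and $y'\in S(x')$, then $w(Mw+r)\le0$ for $w=y-y'$ and $r=x-x'$.*

(iii) *If $x^*\in\widehat D^*S(x,y)(y^*)$, then $x^*(M^*x^*+y^*)\le0$.*

*Proof.* (i) With $\zeta=Mw+r$, monotonicity gives

$$\big\||w|\wedge|\zeta|\big\|^2\le-\langle\zeta,w\rangle\le\|r\|\|w\|.$$

Replacing $\zeta$ by $Mw$ changes the norm on the left by at most $\|r\|$.

(ii) Put $z=x+My$ and $z'=x'+My'$. Then $(y-y')(z-z')=-yz'-y'z\le0$.

(iii) Parameterize the graph by the complementary pairs $(y,z)$, with $x=z-My$. Along any ray that initially stays in this set, the normal inequality reads

$$\langle x^*,\delta z\rangle-\langle M^*x^*+y^*,\delta y\rangle\le0.$$

Varying $y$ by $\pm1_Ay$, for arbitrary measurable sets $A$ in each component, gives $M^*x^*+y^*=0$ on $\{y>0\}$. Similarly $x^*=0$ on $\{z>0\}$. On $\{y=z=0\}$ either variable may be increased, which gives $x^*\le0\le M^*x^*+y^*$ there. □

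**THEOREM 3.2.** *Let $M$ be monotone. Then $S$ is Lipschitz-like around $(0,0)$ if and only if $\gamma(M)>0$. In that case $S$ is single-valued and Lipschitz continuous on $Y$, and every modulus $\ell$ satisfies*

$$\gamma(M)\ge\big(1+\ell(1+\|M\|)\big)^{-1}. \tag{3.1}$$

*If $\delta_M(w)=0$ for some $w\ne0$, then $S(x)$ contains two distinct points for some $x$.*

*Proof.* Given $w$, let $J$ be the set of points and components where $|Mw|\le|w|$. Put $\tilde w=1_Jw$ and $\zeta=1_{J^c}Mw$. Then $\|w-\tilde w\|$ and $\|Mw-\zeta\|$ are at most $\delta_M(w)$. Since $\tilde w\zeta=0$, we have

$$\tilde w^\pm\in S(x^\pm),\quad\text{where } x^\pm:=\zeta^\pm-M\tilde w^\pm,\qquad \|x^+-x^-\|\le(1+\|M\|)\delta_M(w). \tag{3.2}$$

This proves the last assertion.

Suppose that $S$ is Lipschitz-like with modulus $\ell$. We show that it is single-valued by Kenderov's argument [13]. Let $y,y'\in S(x)$ and $h=y-y'$. Choose $y_t\in S(x+th)$ with $y_t\to y$ as $t\downarrow0$. Lemma 3.1(ii) and monotonicity give $\langle h,y_t-y'\rangle\le0$, so $h=0$. Now (3.2) yields

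$$\|\tilde w\|\le\ell(1+\|M\|)\delta_M(w),$$

and (3.1) follows.

Conversely, let $\gamma=\gamma(M)>0$. Lemma 3.1(i) and (ii), with Young's inequality, give

$$\|y-y'\|\le(2\gamma^{-1}+\gamma^{-2})\|x-x'\|\quad\text{for }y\in S(x),\ y'\in S(x'). \tag{3.3}$$

It remains to prove that $S(x)\ne\emptyset$. For $\varepsilon>0$ the operator $M+\varepsilon I$ is coercive, so there is $y_\varepsilon\in S(x+\varepsilon y_\varepsilon)$. Comparing with $0\in S(0)$ in (3.3) shows that $y_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. By (3.3) again it converges, and its limit lies in $S(x)$. □

For averaging operators, $\gamma(M)$ can be approximated with a known error. Let $Y_N$ be the space of functions constant on the cells of the uniform $N\times N$ grid. It is invariant under (1.3). Let $\gamma_N(M)$ be the infimum of $\delta_M$ over its unit sphere.

**PROPOSITION 3.3.** *For $M$ in (1.3) and $c(M)=\|A_1\|+\|A_2\|+2\|A_3\|$, one has*

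$$\gamma(M)\le\gamma_N(M)\le\gamma(M)+c(M)/\sqrt N .$$

*Proof.* The first inequality is clear. Choose $s_1,\dots,s_N,t_1,\dots,t_N$ independently and uniformly in $[0,1]$. For $w\in Y$, let $Tw\in Y_N$ take the value $w(s_i,t_j)$ on cell $(i,j)$.

For random elements of $Y_N$ use the norm $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$. Then $T$ is an isometry and commutes with pointwise operations. The variance of a mean of $N$ independent variables gives

$$\|P_jTw-TP_jw\|_*\le\|w\|/\sqrt N,\qquad j=1,2.$$

Applying this twice for $P_1P_2$, we obtain $\|MTw-TMw\|_*\le c(M)\|w\|/\sqrt N$.

For every sample, $\gamma_N(M)\|Tw\|\le\delta_M(Tw)$. Taking root mean squares gives

$$\gamma_N(M)\|w\|\le\delta_M(w)+c(M)\|w\|/\sqrt N. \qquad\square$$

We now turn systems of linear equations and disjunctions into monotone operators. Let $E=L^2(\Omega;\mathbb R^k)$. Let $B$ be a bounded linear operator from $E$ into a Hilbert space, and let $C$ be a bounded linear operator on $E$. The residual of the system

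$$B\xi=0,\qquad \xi\,(C\xi)=0$$

is

$$\Delta(\xi)=\|B\xi\|+\big\|\,|\xi|\wedge|C\xi|\,\big\|.$$

It is Lipschitz continuous and absolutely homogeneous. For $w=(w^1,w^2)\in Y=E\times E$, write $p=w^1+w^2$ and $\xi=w^1-w^2$. Define

$$Mw=\big(p+C\xi+(B^*B\xi-C^*p),\ \ p+C\xi-(B^*B\xi-C^*p)\big). \tag{3.4}$$

**PROPOSITION 3.4.** *The operator (3.4) is monotone and has the following properties.*

(i) *For every $x$, the set $S(x)$ is nonempty and its elements satisfy $\|y\|\le\|x\|$.*

(ii) *For a bounded sequence $w_n$, each of the conditions $\delta_M(w_n)\to0$ and $\delta_{M^*}(w_n)\to0$ is equivalent to*
$$\|p_n\|+\Delta(\xi_n)\to0.$$

*In particular, $\gamma(M)>0$ if and only if $\inf_{\|\xi\|=1}\Delta(\xi)>0$.*

*Proof.* Direct calculation gives

$$\langle Mw,w'\rangle=\langle p,p'\rangle+\langle B\xi,B\xi'\rangle+\langle C\xi,p'\rangle-\langle p,C\xi'\rangle. \tag{3.5}$$

Thus $\langle Mw,w\rangle=\|p\|^2+\|B\xi\|^2$. Also, $M^*$ is obtained by replacing $C$ with $-C$, which does not change $\Delta$.

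For $y\ge0$ we get $\langle My,y\rangle\ge\|y^1+y^2\|^2\ge\|y\|^2$. A continuous monotone operator that is coercive on a closed convex set has a solvable variational inequality [14, Chapter III]. Hence $S(x)\ne\emptyset$. The bound in (i) follows from $\langle y,x+My\rangle=0$.

For (ii) it suffices to treat $M$. Since $|w||Mw|\le(|w|\wedge|Mw|)(|w|+|Mw|)$, we have

$$\|p\|^2+\|B\xi\|^2\le(1+\|M\|)\|w\|\,\delta_M(w).$$

So both $\delta_M(w_n)\to0$ and $\|p_n\|+\Delta(\xi_n)\to0$ imply that $p_n\to0$ and $B\xi_n\to0$. In that case (3.4) gives, in norm,

$$w_n-\tfrac12(\xi_n,-\xi_n)\to0,\qquad Mw_n-(C\xi_n,C\xi_n)\to0.$$

Therefore $\delta_M(w_n)\to0$ if and only if $|\xi_n|\wedge|C\xi_n|\to0$. The last assertion follows from $\|p\|^2+\|\xi\|^2=2\|w\|^2$. □

The following lemma lets disjunctions select one symbol from a finite alphabet $\Sigma$. Let $e_\sigma$ denote the unit vectors of $\mathbb R^\Sigma$.

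**LEMMA 3.5.** *Let $\eta\in\mathbb R^\Sigma$, $\tau=\sum_\sigma\eta_\sigma$, and $d=\sum_\sigma|\eta_\sigma|\wedge|\tau-\eta_\sigma|$. Then $\|\eta-\tau e_\sigma\|_1\le2d$ for some $\sigma\in\Sigma$.*

*Proof.* Rounding each coordinate to $0$ or $\tau$ gives $\Sigma'\subset\Sigma$ with $\|\eta-\tau1_{\Sigma'}\|_1=d$. Summing the coordinates yields $\big||\Sigma'|-1\big|\,|\tau|\le d$. The left side equals $\|\tau1_{\Sigma'}-\tau e_\sigma\|_1$ for any $\sigma\in\Sigma'$, and for any $\sigma$ if $\Sigma'$ is empty. □

## 4. Undecidability of Lipschitzian Stability

For a family $M_\theta=M_0+\theta M_1$, let $S_\theta$ be the corresponding map (1.2).

**THEOREM 4.1.** *For $Z\subset[0,1]$ the following are equivalent:*

(a) *$Z$ is effectively closed.*

(b) *There are $m\in\mathbb N$ and rational averaging operators $M_0,M_1$ on $L^2([0,1]^2;\mathbb R^m)$ such that $M_\theta$ is monotone for all $\theta\in[0,1]$ and*
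$$Z=\{\theta\in[0,1]\mid S_\theta\text{ is not Lipschitz-like around }(0,0)\}.$$

*Moreover, the family in (b) can be chosen so that $M_1$ is skew-adjoint of rank two and the following hold for every $\theta\in[0,1]$:*

(i) *For all $x$, the set $S_\theta(x)$ is nonempty and its elements satisfy $\|y\|\le\|x\|$.*

(ii) *$S_\theta$ is PSNC at $(0,0)$. Thus $D_M^*S_\theta(0,0)(0)=\{0\}$ if and only if $\theta\notin Z$.*

(iii) *$S_\theta$ is single-valued if and only if $\theta\notin Z$.*

(iv) *For every $N$, the problem restricted to $Y_N$ has a single-valued Lipschitz continuous solution map.*

*Proof.* **Step 1: (b) implies (a).** Choose an integer $c$ with $c(M_\theta)\le c$ on $[0,1]$, and put

$$O_N=\{\theta\in[0,1]\mid\gamma_N(M_\theta)>c/\sqrt N\}.$$

These sets are relatively open. By Theorem 3.2 and Proposition 3.3, their union is $[0,1]\setminus Z$.

For a rational interval $I$, the inclusion $I\cap[0,1]\subset O_N$ is a first-order statement over the real field with rational coefficients. It is decidable by Tarski's theorem [24]. Listing all open rational intervals for which it holds for some $N$ proves (a).

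**Step 2: construction of the family.** Assume (a), and take $R=\Pi_1\cup\dots\cup\Pi_h$ from Lemma 2.2. We will store a transition $a(s)\in R$ at each $s$ and a state $b(t)$ at each $t$, both as averages of symbols. Three flags will force the initial state to occur, each state to begin a stored transition, and each transition to end at a stored state.

Let $\Sigma$ be the finite set of tuples

$$\sigma=(j,\ v,\ \beta,\ f_1,f_2,f_3),$$

where $1\le j\le h$, the point $v$ is a vertex of $\Pi_j$, $\beta\in\{0,1\}^q$, and $f_1,f_2,f_3\in\{0,1\}$. Regard the entries as functions of $\sigma$. Let $\chi_j$ be the indicator of the symbols with first entry $j$, and let $\mathbf1$ be the constant function on $\Sigma$. For a scalar or vector function $g$ on $\Sigma$, write $g[\eta]=\sum_\sigma\eta_\sigma g(\sigma)$.

The space $E$ consists of

$$\xi=(\eta,u^1,u^2,u^3)\in L^2\big([0,1]^2;\mathbb R^\Sigma\times\mathbb R^q\times\mathbb R^q\times\mathbb R^q\big).$$

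Define the following linear functions of $\xi$:

$$\alpha=P_1P_2\mathbf1[\eta],\qquad a=(a^-,a^+)=P_1v[\eta],\qquad b=P_2\beta[\eta].$$

Here $\alpha$ is a constant, $a^-$ and $a^+$ are $\mathbb R^q$-valued functions of $s$, and $b$ is an $\mathbb R^q$-valued function of $t$. Let $B\xi$ be the list of functions

$$\mathbf1[\eta]-\alpha,\qquad u^l_i-f_l[\eta]\quad(l\le3,\ i\le q), \tag{4.1}$$

$$(I-P_1)\chi_j[\eta]\quad(j\le h), \tag{4.2}$$

$$P_1f_1[\eta]-\rho(a^+),\qquad P_2f_2[\eta]-\rho(b),\qquad P_1P_2f_3[\eta]-\alpha/2. \tag{4.3}$$

In the same block order as $\xi$, put

$$C_\theta\xi=\Big(\big(\mathbf1[\eta]-\eta_\sigma\big)_{\sigma\in\Sigma},\ \ b-a^+,\ \ a^--b,\ \ b-\alpha c_0(\theta)\Big). \tag{4.4}$$

Define $M_\theta$ by (3.4) with $C=C_\theta$. Since $P_1$ and $P_2$ are commuting orthogonal projections, $M_\theta=M_0+\theta M_1$ with rational averaging operators $M_0,M_1$. The coefficient of $\theta$ in (4.4) has rank one, so $M_1$ is skew-adjoint of rank two by (3.5). Proposition 3.4 gives monotonicity and (i).

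For a measurable map $\sigma\colon[0,1]^2\to\Sigma$, let $\xi^\sigma$ have $\eta=e_\sigma$ and $u_i^l=f_l(\sigma)$. Then $1\le\|\xi^\sigma\|\le\sqrt{1+3q}$. Apply Lemma 3.5 pointwise, choosing the first admissible symbol in a fixed order. Together with (4.1), this gives a constant $\kappa$ such that every $\xi$ admits a measurable $\sigma$ with

$$\|\xi-\alpha\xi^\sigma\|\le\kappa\Delta(\xi). \tag{4.5}$$

**Step 3: if $\theta\in Z$, then $\Delta$ has a nonzero root.** Let $(c_k)$ be a sequence from Lemma 2.2(ii). Put $J_k=(2^{-k-1},2^{-k}]$, so that $|J_k|=\rho(c_k)$.

For $s\in J_k$, choose $j$ with $(c_k,c_{k+1})\in\Pi_j$, and write this pair as a convex combination of the vertices of $\Pi_j$. Let $v(s,\cdot)$ take those vertices on intervals whose lengths are the coefficients. Then $a(s)=(c_k,c_{k+1})$. In the same way, for $t\in J_k$ choose $\beta(\cdot,t)$ so that $b(t)=c_k$.

Let $f_1,f_2,f_3$ be the indicators of

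$$\bigcup_kJ_k\times J_{k+1},\qquad \bigcup_kJ_k\times J_k,\qquad [0,1]\times J_0,$$

respectively. For the resulting map $\sigma$, all functions in (4.1)–(4.3) vanish at $\xi^\sigma$. Each of the last three blocks of (4.4) vanishes wherever its flag equals 1. Hence $\Delta(\xi^\sigma)=0$.

By Proposition 3.4 and Theorem 3.2, $S_\theta$ is neither single-valued nor Lipschitz-like around $(0,0)$.

**Step 4: if $\gamma(M_\theta)=0$, then $\theta\in Z$.** By Proposition 3.4 there are unit vectors $\xi_n$ with $\Delta(\xi_n)\to0$. By (4.5), the numbers $|\alpha_n|$ are eventually bounded away from zero. Since $\Delta$ is Lipschitz continuous and homogeneous, the corresponding maps $\sigma_n$ satisfy $\Delta(\xi^{\sigma_n})\to0$.

Let $a_n(s)\in[0,1]^{2q}$, $b_n(t)\in[0,1]^q$, and $f_{l,n}$ be the functions associated with $\xi^{\sigma_n}$. Let $\mu_n$ and $\nu_n$ be the distributions of $a_n$ and $b_n$ under Lebesgue measure. Passing to a subsequence, assume that they converge weakly to probability measures $\mu$ and $\nu$.

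First we locate $\mu$. Put $\pi_j=P_1\chi_j(\sigma_n)$. Then $a_n(s)$ is a convex combination of points of the $\Pi_j$ with weights $\pi_j(s)$. Consequently

$$\int\operatorname{dist}(a_n,R)\,ds\le\sqrt{2q}\int\big(1-\max_j\pi_j\big)ds\le\sqrt{2q}\sum_j\|(I-P_1)\chi_j(\sigma_n)\|^2.$$

The second inequality holds because the last sum equals $\int(1-\sum_j\pi_j^2)\,ds$. The right side tends to zero by (4.2), so

$$\operatorname{supp}\mu\subset R. \tag{4.6}$$

Next, the flags are binary, and the coordinates of the last three blocks of (4.4) lie in $[-1,1]$. Therefore, in $L^2$,

$$f_{1,n}|b_n-a_n^+|\to0,\qquad f_{2,n}|a_n^--b_n|\to0,\qquad f_{3,n}|b_n-c_0(\theta)|\to0. \tag{4.7}$$

For the rest of this step $|\cdot|$ is the Euclidean norm. Fix $\varepsilon>0$ and put $g_\varepsilon(c)=\max\{1-|c|/\varepsilon,0\}$. Pointwise,

$$f_{1,n}\le g_\varepsilon(b_n-a_n^+)+\varepsilon^{-1}f_{1,n}|b_n-a_n^+|.$$

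Average this inequality in $t$, and use (4.3) and (4.7). We obtain

$$\int\max\Big\{\rho(a^+)-\int g_\varepsilon(b-a^+)\,d\nu_n(b),\ 0\Big\}\,d\mu_n(a)\to0.$$

The inner integrals are equi-Lipschitz functions of $a$ and converge pointwise, hence uniformly. Passing to the limit and using continuity gives

$$\rho(a^+)\le\int g_\varepsilon(b-a^+)\,d\nu(b)\quad\text{for all }a\in\operatorname{supp}\mu.$$

Letting $\varepsilon\downarrow0$, we conclude that

$$\nu(\{a^+\})\ge\rho(a^+)\quad\text{for all }a\in\operatorname{supp}\mu. \tag{4.8}$$

The same argument applies to $f_{2,n}$ with averaging in $s$, and to $f_{3,n}$ with averaging in both variables. It gives

$$\mu(\{a\mid a^-=b\})\ge\rho(b)\quad\text{for all }b\in\operatorname{supp}\nu,\qquad \nu(\{c_0(\theta)\})\ge\tfrac12. \tag{4.9}$$

Thus $c_0=c_0(\theta)$ is an atom of $\nu$. Suppose that $c_k$ is an atom of $\nu$ with $\rho(c_k)=2^{-k-1}$. By (4.9), the set $\{a\mid a^-=c_k\}$ has positive $\mu$-measure. It therefore contains a point $(c_k,c_{k+1})$ of $\operatorname{supp}\mu$, which belongs to $R$ by (4.6). Then $\rho(c_{k+1})=2^{-k-2}$, and (4.8) shows that $c_{k+1}$ is an atom of $\nu$.

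Induction produces an infinite sequence as in Lemma 2.2(ii), so $\theta\in Z$. Steps 3 and 4, with Theorem 3.2, prove (b) and (iii).

**Step 5: properties (ii) and (iv).** Consider a sequence (2.1) with $x_n^*\rightharpoonup0$ and $\|y_n^*\|\to0$. The sequence $x_n^*$ is bounded, so Lemma 3.1(i) and (iii), applied with $M_\theta^*$, give $\delta_{M_\theta^*}(x_n^*)\to0$. By Proposition 3.4, its components satisfy $p_n\to0$ and $\Delta(\xi_n)\to0$.

Since $\alpha$ is a continuous linear functional, weak convergence gives $\alpha_n\to0$. Now (4.5) implies $\xi_n\to0$, and hence $\|x_n^*\|\to0$. This proves PSNC. The rest of (ii) follows from Theorem 2.1.

If $\gamma_N(M_\theta)=0$, finite-dimensional compactness and Proposition 3.4 give a nonzero step function $\xi$ with $\Delta(\xi)=0$. By (4.5), it is a multiple of some $\xi^\sigma$. Apply Step 4 to this constant sequence. The distribution of the step function $b$ would then have infinitely many atoms $c_k$, which are distinct because their last coordinates are distinct. This is impossible. Thus $\gamma_N(M_\theta)>0$, and Theorem 3.2 on $Y_N$ gives (iv). □

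**COROLLARY 4.2.** *Among the families of Theorem 4.1 there is one with the following properties.*

(i) *No algorithm decides, given $n$, whether $S_{2^{-n}}$ is Lipschitz-like around $(0,0)$. The same holds for its single-valuedness and for the condition $D_M^*S_{2^{-n}}(0,0)(0)=\{0\}$.*

(ii) *No computable function of $n$ bounds all the finite values of $\operatorname{lip}S_{2^{-n}}(0,0)$.*

*There is another such family that is Lipschitz-like around $(0,0)$ for every computable $\theta\in[0,1]$, but fails to be so on a set of parameters of measure greater than $0.99$.*

*Proof.* Let $H\subset\{1,2,\dots\}$ be the halting set, and put

$$Z=\{0\}\cup\{2^{-n}\mid n\ge1,\ n\notin H\}.$$

Its complement is listed by $(1/2,2)$, the intervals $(2^{-n-1},2^{-n})$ for $n\ge1$, and the intervals $(2^{-n-1},2^{-n+1})$ for $n\in H$. Theorem 4.1 gives (i).

Suppose that a computable bound as in (ii) existed. By Theorem 3.2, the number $\gamma(M_{2^{-n}})$ would either vanish or exceed a positive rational computable from $n$. Proposition 3.3 and Tarski's theorem would distinguish the two cases, contradicting (i).

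The last assertion follows by taking an effectively closed set of measure greater than $0.99$ that has no computable point. Such sets exist by [16]. □

We turn to the other half of Theorem 2.1. A *Wang tile* is a unit square with colored edges. A tiling places translates of tiles at the points of $\mathbb Z^2$ so that adjacent edges have equal colors. Berger [1] proved that no algorithm decides whether a given finite tile set admits a tiling.

**THEOREM 4.3.** *From a finite nonempty set $\Sigma$ of Wang tiles one can compute five integer matrices $A_e$, $e\in\{0,\pm e_1,\pm e_2\}$, such that*

$$(Mw)_n=\sum_eA_ew_{n+e}$$

*is monotone on $\ell^2(\mathbb Z^2;\mathbb R^{2|\Sigma|})$ and the map (1.2) has the following properties.*

(i) *$S$ is everywhere defined and single-valued, $\|S(x)\|\le\|x\|$, and*
$$D_M^*S(0,0)(0)=D_N^*S(0,0)(0)=\{0\}.$$

(ii) *$S$ is Lipschitz-like around $(0,0)$ if and only if it is PSNC there, and this holds if and only if $\Sigma$ admits no tiling.*

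*Consequently both properties in (ii) are undecidable for this class.*

*Proof.* On $E=\ell^2(\mathbb Z^2;\mathbb R^\Sigma)$ put

$$(C\xi)_{n,\sigma}=\sum_{\sigma'\ne\sigma}\xi_{n,\sigma'}.$$

For every site $n$ and color $c$, let $B\xi$ have the two entries

$$\sum_{\operatorname{east}(\sigma)=c}\xi_{n,\sigma}-\sum_{\operatorname{west}(\sigma)=c}\xi_{n+e_1,\sigma},\qquad
\sum_{\operatorname{north}(\sigma)=c}\xi_{n,\sigma}-\sum_{\operatorname{south}(\sigma)=c}\xi_{n+e_2,\sigma}.$$

The operator (3.4) has the stated form.

Consider the equations $\xi(C\xi)=0$ at the sites of a square, together with $B\xi=0$ across its interior edges. Lemma 3.5 gives $\xi_n=\alpha_ne_{\sigma(n)}$. Summing the edge equations over the colors shows that $\alpha_n$ is constant. If this constant is nonzero, the edge equations say that $\sigma$ tiles the square.

The same reasoning applies to the whole plane, where square summability forces the constant to vanish. Hence $\Delta(\xi)=0$ only for $\xi=0$. By Proposition 3.4, the functions $\delta_M$ and $\delta_{M^*}$ vanish only at zero. Lemma 3.1 with $r=0$ gives uniqueness of solutions, and Proposition 3.4(i) gives existence and the norm bound.

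Let $x^*\in D_N^*S(0,0)(0)$. Weak convergence in $\ell^2$ implies coordinatewise convergence, so Lemma 3.1(iii) passes to the limit and gives $x^*(M^*x^*)\le0$. Thus $\delta_{M^*}(x^*)=0$ and $x^*=0$. This proves (i). Theorem 2.1 now gives the first equivalence in (ii).

Suppose that $\sigma$ tiles the plane. Put $\xi_n=e_{\sigma(n)}$ on an $N\times N$ square and $\xi_n=0$ elsewhere. Then $\|\xi\|=N$. Only the $4N$ boundary edges contribute to the residual, so $\Delta(\xi)=2\sqrt N$. Therefore $\gamma(M)=0$.

Suppose instead that there is no tiling. By König's lemma, some $N\times N$ square cannot be tiled. The equations on that square then have only the zero solution. By homogeneity and finite-dimensional compactness, the sum of their squared residuals is at least $\kappa^2$ times the squared norm of $\xi$ on the square, for some $\kappa>0$.

Summing over a partition of $\mathbb Z^2$ into translates of this square gives $\Delta(\xi)\ge\kappa\|\xi\|$. Hence $\gamma(M)>0$, and Theorem 3.2 completes the proof. □

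**REMARK 4.4.** If a monotone averaging operator is self-adjoint, then $S$ is Lipschitz-like around $(0,0)$ exactly when the four matrices (1.4) are nonsingular. If they are, $M$ is coercive. Otherwise $M$ has a nonzero kernel, and $\gamma(M)=0$. Thus, within the rational monotone averaging class, stability is decidable for the optimality systems of convex quadratic programs over $Y_+$, and undecidable once a skew part is allowed.

## 5. Finite-Dimensional Systems without Surjectivity

In finite dimensions the compactness conditions are automatic, and only the second hypothesis of [20, Theorem 4.2] remains. Consider

$$S(x)=\{y\in\mathbb R^n\mid y\ge0,\ \ z=Ax+My\ge0,\ \ yz=0\},\qquad x\in\mathbb R^l, \tag{5.1}$$

with arbitrary rational matrices $A$ and $M$.

**THEOREM 5.1.** *Deciding whether (5.1) is Lipschitz-like around $(0,0)$ is $\Pi_2^p$-complete. It remains so for $l=1$.*

*Proof.* Call the pair of index sets $\{i\mid y_i>0\}$ and $\{i\mid z_i>0\}$ the *pattern* of a graph point. The tangent cone $T$ at that point depends only on its pattern. It is a union of polyhedral cones $T_J$, one for each choice $J$ of the vanishing increment at the indices where $y_i=z_i=0$. The Fréchet normal cone is the polar $T^\circ$.

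There are finitely many patterns, and each one that occurs does so arbitrarily near the origin. By Theorem 2.1, $S$ fails to be Lipschitz-like exactly when

$$(x^*,0)\in T^\circ\quad\text{for some occurring pattern and some }x^*\ne0. \tag{5.2}$$

Each $T_J$ has generators of polynomial encoding length. Thus $T^\circ$ is defined by inequalities that each have polynomial length. If a vector $x^*$ as in (5.2) exists, there is therefore one of polynomial length [22, Chapter 10].

Both the occurrence of a pattern and the inclusion $(x^*,0)\in T_J^\circ$ can be tested by linear programming. Hence (5.2) has the form "there exist a pattern and $x^*$ such that a polynomial-time test succeeds for every $J$." This places the Lipschitz-like property in $\Pi_2^p$.

For hardness, use the $\Pi_2^p$-complete problem of deciding $\forall a\,\exists b\ \varphi(a,b)$, where $\varphi$ is a Boolean formula in conjunctive normal form [23, 25]. With a scalar parameter $x$, form the system

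$$0\le\tau\perp\tau-x\ge0,\qquad 0\le a_i^+\perp a_i^-\ge0,\qquad 0\le a_i^-\perp a_i^+\ge0,$$

$$0\le b_j\perp\tau-b_j\ge0,\qquad 0\le u_c\perp g_c-u_c\ge0.$$

Here $c$ runs over the clauses. The literals $a_i,\neg a_i,b_j,\neg b_j$ receive the values $a_i^+,a_i^-,b_j,\tau-b_j$, and $g_c$ is the sum of the values in clause $c$ minus $\tau$.

This system has the form (5.1). Its nonnegative solutions are described by

$$\tau=\max\{x,0\},\qquad a_i^+a_i^-=0,\qquad b_j\in\{0,\tau\},\qquad g_c\ge0,\qquad u_c\in\{0,g_c\}.$$

By (5.2), it is Lipschitz-like exactly when every graph point has tangent directions that increase and decrease $x$. At a point with $x\ne0$, scaling supplies both. At a point with $x=0$, we can decrease $x$ with $y$ fixed. It remains to decide when $x$ can be increased from zero.

Suppose that the quantified formula is true, and fix a solution at $x=0$. Choose a Boolean assignment $a$ that makes every $a$-literal of positive value true, and choose $b$ satisfying $\varphi(a,b)$. For $x>0$, set $\tau=x$, add $x$ to the value of each true $a$-literal, and set $b_j$ to $0$ or $x$ according to $b$. Every $g_c$ is then nonnegative. Keep each $u_c$ on its original branch, $u_c=0$ or $u_c=g_c$. This gives a ray in the graph along which $x$ increases.

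Suppose instead that some assignment $a$ admits no $b$. Take the solution at $x=0$ whose true $a$-literals have value 1 and whose other variables vanish. At every nearby solution, the false $a$-literals have value zero. If such a solution had $x>0$, the inequalities $g_c\ge0$ would make $(b_j/x)_j$ a satisfying assignment. Hence $x$ cannot be increased at this point. □

For (5.1), a violation of the multiplier condition (4.13) of [20] has a certificate of polynomial size that can be checked in polynomial time. Theorem 5.1 shows that, unless $\mathrm{NP}=\mathrm{coNP}$, no condition with this feature characterizes the Lipschitz-like property for all systems (5.1).
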